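# Minimax lower bounds for arbitrary distances in outlier-robust estimation on the probability simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bateni and Dalalyan showed that the sample mean of $n$ simplex-valued observations, a fraction $\varepsilon$ of which are outliers, is minimax rate-optimal for the total-variation, Hellinger and $\mathbb L^2$ distances. We determine how far this extends to other distances. On the full simplex, the sample mean is optimal up to a universal constant for every distance whose balls are convex, in each of five contamination models. The same holds on the $s$-sparse simplex, $s\ge2$, if the sublevel sets of the distance are jointly convex. For an arbitrary distance on the full simplex and $\varepsilon\ge1/n$, the sample mean matches every estimator based on $n$ observations, up to a constant factor, once it is given more observations. It needs $O(n/\varepsilon)$ of them under parameter, oblivious or adversarial contamination, and $O(n\log(en\varepsilon)/\varepsilon)$ under Huber's contamination. Explicit examples show that both orders are sharp when $\varepsilon$ is small and the dimension is unrestricted.

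## 1. Introduction

Let $X_1,\dots,X_n$ be observations in the probability simplex $\Delta=\{v\in\mathbb R_+^k:v_1+\dots+v_k=1\}$. All but a fraction $\varepsilon$ of them come from an unknown distribution $P$, and we wish to estimate the mean $\theta$ of $P$. When the observations are vertices of $\Delta$, this is the estimation of a discrete distribution, and the sample mean $\bar X_n$ is the empirical distribution.

For $s$-sparse $\theta$, Bateni and Dalalyan (2019) found the minimax rates
$$
(s/n)^{1/2}+\varepsilon,\qquad (s/n)^{1/2}+\varepsilon^{1/2},\qquad n^{-1/2}+\varepsilon
$$
for the total-variation, Hellinger and $\mathbb L^2$ distances. The sample mean attains all three, and none of them depends on how the outliers are generated. Their proofs compute an upper and a lower bound for each distance and compare the two. This leaves three questions.

- **Q1.** For which distances is the sample mean rate-optimal?
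- **Q2.** When it is not, how many observations can a better estimator save?
- **Q3.** Does the saving depend on the model of contamination?

We prove lower bounds in which the minimax risk is compared directly with the risk of the sample mean, so that neither has to be computed. For Q1, we show that on the full simplex it is enough for the balls of the distance to be convex. This covers all norms, the Wasserstein distances of every order over any ground metric, and the Hellinger, Fisher–Rao and Prokhorov distances. For these examples the result also holds for every sparsity $s\ge2$.

For Q2 and Q3, put $\bar\varepsilon=\max(\varepsilon,1/n)$. We ask how many observations the sample mean needs in order to match the best estimator based on $n$ observations, up to a constant factor, on the full simplex, for all distances and all dimensions. For small $\bar\varepsilon$ the answer has the exact order
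$$
\frac n{\bar\varepsilon}\quad\text{(parameter, oblivious or adversarial contamination)},\qquad
\frac{n\log(en\bar\varepsilon)}{\bar\varepsilon}\quad\text{(Huber's contamination)}.
$$
Without outliers, an estimator can therefore do with $n$ observations what the sample mean does with $n^2$. Requiring robustness reduces this advantage.

Section 2 describes the models and Section 3 discusses prior work. The results are stated in Section 4, illustrated in Section 5 and summarized in Section 6. The proofs are in the appendix.

## 2. Models of contamination and distances

### 2.1. Five models of contamination

Let $e_1,\dots,e_k$ be the vertices of $\Delta$. A *face* is the convex hull of some of them. We write $\Delta_s$ for the vectors of $\Delta$ with at most $s$ nonzero entries, so that $\Delta_s=\Delta$ for $s\ge k$. The reference distribution $P$ is any law on $\Delta$, and $\theta=\theta(P)$ is its mean. If $\theta$ belongs to a face, then $P$ is carried by that face. To sample from a vector $\mu\in\Delta$ means to draw $e_j$ with probability $\mu_j$.

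Throughout, $\varepsilon\in[0,1/2]$. We use the models of Bateni and Dalalyan (2019).

- **Huber's contamination (HC).** The observations are iid from $(1-\varepsilon)P+\varepsilon Q$, with $Q$ arbitrary.
- **Huber's deterministic contamination (HDC).** There is a fixed set $O$ of at most $\varepsilon n$ indices. The observations outside $O$ are iid from $P$. Independently of them, those in $O$ are iid from some $Q$.
- **Parameter contamination (PC).** As in HDC, but each of the independent outliers has its own law on $\Delta$.
- **Oblivious contamination (OC).** As in HDC, but the joint law of the outliers is arbitrary.
- **Adversarial contamination (AC).** A possibly randomized adversary sees an iid sample from $P$ and replaces at most $\varepsilon n$ of its points.

We have HDC $\subset$ PC $\subset$ OC $\subset$ AC. The HC model contains the samples from $(1-u)P+uQ$ for all $u\le\varepsilon$. Every model contains the *clean* samples, which are iid from $P$.

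### 2.2. Distances and risks

A *distance* is a finite Borel pseudo-metric $d$ on $\Delta$. An example is $d_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. We consider two convexity conditions.

- **(B)** Every ball $\{\nu:d(\mu,\nu)\le t\}$ is convex.
- **(J)** Every set $\{(\mu,\nu):d(\mu,\nu)\le t\}$ is convex.

Condition (J) implies (B). It holds when $d$ is an increasing function of a jointly convex function, as for norms and for the Hellinger, Fisher–Rao and Wasserstein distances $W_q$. It also holds for $W_\infty$ and the Prokhorov distance. The difference between the medians of two distributions on $\{1,\dots,k\}$ satisfies (B).

Estimators take values in $\Delta$ and may be randomized. For a model $\square$ and a set $\Theta\subset\Delta$, let
$$
R_d^\square(n,\varepsilon,\Theta,\hat\theta)=\sup\mathbf E\,d(\hat\theta,\theta),\qquad
\mathfrak R_d^\square(n,\varepsilon,\Theta)=\inf_{\hat\theta}R_d^\square(n,\varepsilon,\Theta,\hat\theta).
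$$
The supremum is over all $P$ with mean in $\Theta$ and all contaminations allowed by $\square$. The letters $c,C$ denote positive universal constants. In particular, they do not depend on $d$ or $k$.

## 3. Prior work

Optimality of the empirical distribution has been studied one family of losses at a time. Without outliers, see Han, Jiao and Weissman (2015) for total variation, Tolstikhin, Sriperumbudur and Muandet (2017) for kernel distances, and Singh and Póczos (2018) and Niles-Weed and Berthet (2022) for Wasserstein distances. The Wasserstein bounds match in many cases but leave logarithmic gaps in critical dimensions.

With outliers, Chen, Gao and Ren (2016) bound the minimax risk below by the clean minimax risk and a modulus of continuity. Nietert, Cummings and Goldfeld (2023) treat Wasserstein losses. The closest work is that of Bateni and Dalalyan (2019). We know of no earlier comparison between the minimax risk and the risk of the sample mean that holds for all distances with convex balls.

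For nonlinear functionals the empirical distribution can be suboptimal. For entropy, support size and related functionals, $n$ observations used optimally are worth about $n\log n$ observations used by plug-in (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016; Orlitsky, Suresh and Wu, 2016; Hao and Orlitsky, 2020). These works concern symmetric or additive functionals. Theorem 2 below limits such gains for all functionals.

Contamination models are compared with one another by Canonne et al. (2023), Blanc and Valiant (2024) and Vallinayagam, Pensia and Jog (2026). Here we compare all estimators with a fixed one, within each model.

Several of our tools are borrowed. Using an empirical distribution as a hard alternative is familiar in distribution-free inference; see Barber (2020). Conditioning the sample mean to lie in a convex set comes from Csiszár (1984). Lemma 2 is a version of the moment-matching method of Raskhodnikova et al. (2009), Valiant and Valiant (2011) and Wu and Yang (2016), and we apply it to the random partitions of Kingman (1978). The estimator in Theorem 3 is modeled on the smoothed Good–Toulmin estimators of Orlitsky, Suresh and Wu (2016).

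## 4. Optimality of the sample mean and confidence regions

### 4.1. Lower bounds for distances with convex balls

The first result needs no convexity. It says that the fluctuations of the sample mean bound the risk of every estimator from below.

**Proposition 1.** *Let $n\ge2$, let $d$ be any distance and let $\ell:\mathbb R_+\to\mathbb R_+$ be nondecreasing. Let $\bar Y,\bar Y'$ be the means of two independent clean samples of size $n$ from a law with mean in $\Delta_s$. Then every estimator $\hat\theta$ satisfies*
$$
\sup_{P:\,\theta(P)\in\Delta_s}\mathbf E_{P^{\otimes n}}\,\ell\big(d(\hat\theta,\theta(P))\big)\ \ge\ \frac1{112}\,\mathbf E\,\ell\big(d(\bar Y,\bar Y')/16\big).
$$

*Proof in Appendix A.*

Thus the sample mean can be suboptimal only if it concentrates around the wrong point. Convexity of the balls excludes this.

**Theorem 1.** *Suppose either that (B) holds and $s'=s+1$, or that (J) holds and $s'=s\ge2$. Then, for all $n,k,\varepsilon$ and any two of the five models $\square,\diamond$,*
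$$
\mathfrak R_d^\square(n,\varepsilon,\Delta_{s'})\ \ge\ c\,R_d^\diamond(n,\varepsilon,\Delta_s,\bar X_n).
$$

*Proof in Appendix B.*

Since $\Delta_{k+1}=\Delta_k$, condition (B) suffices for optimality on the full simplex. There, and on the sparse simplex under (J), the five minimax risks and the five risks of the sample mean all have the same order.

Let $w_d(\varepsilon)=\sup\{d(\mu,\nu):d_{\rm TV}(\mu,\nu)\le\varepsilon\}$. Under (B), in each model,
$$
\mathfrak R_d^\square(n,\varepsilon,\Delta)\ \asymp\ \sup_P\mathbf E_{P^{\otimes n}}\,d(\bar X_n,\theta)+w_d(\varepsilon).\tag{1}
$$
The lower bound follows from Theorem 1 and Lemma 1(a) of the appendix. The upper bound holds under AC because the adversary moves the sample mean by at most $\varepsilon$ in total variation. Theorem 1 transfers it to the other models.

### 4.2. Lower bounds for arbitrary distances

Recall that $\bar\varepsilon=\max(\varepsilon,1/n)$, and define
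$$
N^\square=\begin{cases}n/\bar\varepsilon,&\square\in\{\rm PC,OC,AC\},\\[2pt]
n\log(en\bar\varepsilon)/\bar\varepsilon,&\square\in\{\rm HC,HDC\}.\end{cases}
$$

**Theorem 2.** *For every distance $d$, all $n,k,\varepsilon$, any two models $\square,\diamond$ and every $N\ge CN^\square$,*
$$
\mathfrak R_d^\square(n,\varepsilon,\Delta)\ \ge\ c\,R_d^\diamond(N,\varepsilon,\Delta,\bar X_N).
$$

*Proof in Appendix C.*

### 4.3. Distances for which the sample mean is suboptimal

**Theorem 3.** *For every model $\square$, all $n,\varepsilon$ and every $A$ with $1\le A\le c\,\bar\varepsilon^{-1/2}$, there are a dimension $k$ and a metric $d$ on $\Delta$ such that*
$$
R_d^\square(N,0,\Delta,\bar X_N)\ \ge\ A\,\mathfrak R_d^\square(n,\varepsilon,\Delta)
\qquad\text{for all }N\le cN^\square/A^2 .
$$

*Proof in Appendix D.*

The sample mean loses here even though it receives clean data. As $\bar\varepsilon\to0$, the factor $A$ may tend to infinity, so $N^\square$ cannot be replaced by a quantity of smaller order in Theorem 2. Some restriction on $A$ is necessary: by Lemma 1(a), the diameter of $\Delta$ is at most $C/\bar\varepsilon$ times the minimax risk.

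### 4.4. Confidence regions

Under the convexity conditions, little is lost by centering confidence balls at the sample mean.

**Theorem 4.** *Let $d,s,s'$ be as in Theorem 1 and let $\rho\ge0$. Suppose that, in one of the five models, the ball of radius $\rho$ around some estimator contains $\theta$ with probability at least $1-\delta$, uniformly over $\Delta_{s'}$. Then, under adversarial contamination, the ball of radius $50\rho$ around $\bar X_n$ contains $\theta$ with probability at least $1-224\delta$, uniformly over $\Delta_s$.*

*Proof in Appendix B.*

## 5. Illustration on two examples

**The Wasserstein distance in the plane.** Identify the vertices of $\Delta$ with a regular grid of $k\ge n$ points in $[0,1]^2$, and take $d=W_1$. The expected error of the empirical distribution is $O(\sqrt{\log n/n})$ for every law on the square (Bobkov and Ledoux, 2021). It has this order for the uniform law (Ajtai, Komlós and Tusnády, 1984).

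Rounding to the grid changes the error by $O(k^{-1/2})$. By Jensen's inequality, vertex-valued observations are the worst case for the sample mean. For large $n$, formula (1) therefore gives
$$
\mathfrak R^\square_{W_1}(n,\varepsilon,\Delta)\asymp\sqrt{\log n/n}+\varepsilon
$$
in all five models. No estimator removes the logarithm.

**Lipschitz functionals without outliers.** Let $d\le d_{\rm TV}$. For instance, take $d(\mu,\nu)=|F(\mu)-F(\nu)|$ with $F$ a $1$-Lipschitz functional. An HC sample is a clean sample from a law whose mean is within $\varepsilon$ of $\theta$. Hence the HC minimax risk exceeds the clean one by at most $\varepsilon$. Theorem 2 with $\varepsilon=Cn\log(en)/N$ gives
$$
R_d(N,0,\Delta,\bar X_N)\le C\Big\{\mathfrak R_d(n,0,\Delta)+\frac{n\log(en)}N\Big\}.
$$
(If this $\varepsilon$ exceeds $1/2$, the bound is trivial.) So if some estimator of $F$ has worst-case error $\eta$ with $n$ observations, the plug-in estimator has error $O(\eta)$ with $n\log(en)/\eta$ observations. The functional need not be symmetric or additive.

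## 6. Summary and conclusion

The optimality of the sample mean found by Bateni and Dalalyan, and the insensitivity of the rate to the contamination model, hold on the full simplex for every distance with convex balls. They hold on the sparse simplex, $s\ge2$, under (J). Without convexity, for small $\bar\varepsilon$, the largest possible gain in sample size has order $1/\bar\varepsilon$ under parameter, oblivious and adversarial contamination, and $\log(en\bar\varepsilon)/\bar\varepsilon$ in the two Huber models.

These gains are worst cases over all dimensions. We have not determined them for a prescribed $k$, and we have not optimized the constants.

## Appendix A. Proof of the proposition and two-point bounds

Whenever a randomized estimator is applied to coupled samples, we use the same internal randomness for both.

**Proof of Proposition 1.** Let $S$ be the supremum in the statement, and let $Y,Y'$ be the two clean samples. Independently, draw $I_1,\dots,I_n$ iid uniformly from $\{1,\dots,n\}$, and let $U$ be the set of indices never drawn. We have $\mathbf E|U|=n(1-1/n)^n\ge n/4$ and $|U|\le n$. Hence the event $H=\{|U|\ge n/8\}$ has probability at least $1/7$.

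Fix $b\le\lceil n/8\rceil$. Let $D_b$ be the distance by which $\bar Y$ moves when $b$ given points $Y_i$ are replaced by the corresponding $Y_i'$. Its law does not depend on which points are replaced. On $H$, let $Z$ be obtained from $Y$ by replacing the points with the $b$ smallest indices in $U$. Off $H$, let $Z=Y$.

Given $I$, the sample $Z$ has the law of $Y$, so $Z$ is independent of $I$. Moreover,
$$
X:=(Y_{I_1},\dots,Y_{I_n})=(Z_{I_1},\dots,Z_{I_n}).
$$
Given $Y$, the sample $X$ is clean for the empirical law of $Y$, whose mean $\bar Y$ lies in $\Delta_s$. The same is true given $Z$, with mean $\bar Z$. By the triangle inequality and monotonicity of $\ell$,
$$
\mathbf P(H)\,\mathbf E\,\ell(D_b/2)=\mathbf E\big[\mathbf 1_H\,\ell(d(\bar Y,\bar Z)/2)\big]
\le\mathbf E\,\ell(d(\hat\theta(X),\bar Y))+\mathbf E\,\ell(d(\hat\theta(X),\bar Z))\le2S .
$$
Thus $\mathbf E\,\ell(D_b/2)\le14S$.

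We can pass from $Y$ to $Y'$ in at most eight such replacements. Then $d(\bar Y,\bar Y')/16$ is at most half of the largest step, and $\mathbf E\,\ell(d(\bar Y,\bar Y')/16)\le8\cdot14S$. ∎

Now fix an estimator $\hat\theta$ based on $n$ observations, a model $\square$ and a parameter set $\Theta=\Delta_{s'}$. Call $\rho$ a *valid radius* if $\mathbf P(d(\hat\theta,\theta)>\rho)\le1/10$ throughout the model. If $R$ is the worst-case risk of $\hat\theta$, then $10R$ is valid.

**Lemma 1.** *Let $\rho$ be a valid radius.*

*(a) If $\mu,\nu$ belong to a common face contained in $\Theta$, then $d(\mu,\nu)\le4\rho\,\lceil2d_{\rm TV}(\mu,\nu)/\bar\varepsilon\rceil$.*

*(b) If $P,P'$ have means in $\Theta$ and $n\,{\rm KL}(P'\|P)\le\log2$, then $d(\theta(P),\theta(P'))\le2\rho$.*

**Proof.** (a) By subdividing the segment, we may assume that $u=d_{\rm TV}(\mu,\nu)\in(0,\bar\varepsilon/2]$. Write $\mu=(1-u)\kappa+u\alpha$, where $\kappa=(\mu\wedge\nu)/(1-u)$ and $\alpha=(\mu-\nu)_+/u$ belong to the same face.

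Draw a clean sample from $\mu$ through this mixture, and let $O$ index the draws from $\alpha$. If $|O|>\varepsilon n$, then $|O|\ge n\bar\varepsilon$. By Markov's inequality, $H=\{|O|\le\varepsilon n\}$ has probability at least $1/2$.

We claim that $\mathbf P(d(\hat\theta,\kappa)\le\rho)\ge0.45$. On $H$ and given $O$, the sample is an HDC sample with reference $\kappa$, and it is clean if $\varepsilon<1/n$. This proves the claim except under HC with $\varepsilon\ge1/n$. In that case $u\le\varepsilon$, and the unconditioned sample is an HC sample with reference $\kappa$.

Also $\mathbf P(d(\hat\theta,\mu)\le\rho)\ge0.9$. The two events intersect, so $d(\kappa,\mu)\le2\rho$. Likewise $d(\kappa,\nu)\le2\rho$.

(b) By Pinsker's inequality, $d_{\rm TV}(P^{\otimes n},P'^{\otimes n})<0.6$. Under $P^{\otimes n}$, the estimator is within $\rho$ of $\theta(P)$ with probability at least $0.9$, and within $\rho$ of $\theta(P')$ with probability at least $0.3$. These events intersect. ∎

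## Appendix B. Lower bounds for distances with convex balls

Fix an estimator and a model over $\Delta_{s'}$, and let $\rho$ be a valid radius. Let $P$ have mean $\theta\in\Delta_s$. In each of the five models, the observed sample can be coupled with a clean sample $Y$ so that the two agree outside a set $O$. With $u=|O|/n$, we have $\mathbf Eu\le\varepsilon$, and $u\le\varepsilon$ under AC.

**Step 1: the outliers.** Let $\mu\in\Delta_s$ be the average of the $Y_i$ with $i\notin O$, or $\mu=\theta$ if there are none. Both $\bar X_n$ and $\bar Y$ are convex combinations of the points $\mu^j=(1-u)\mu+ue_j$. We claim that
$$
d(\mu,\mu^j)\le4\rho\lceil2u/\bar\varepsilon\rceil\qquad\text{for all }j.
$$

If $s'=s+1$, this is Lemma 1(a). If (J) holds and $s'\ge2$, the same lemma gives this bound for each pair $(e_i,(1-u)e_i+ue_j)$. The pair $(\mu,\mu^j)$ is a convex combination of those pairs, so the claim follows.

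Since balls around $\mu$ are convex,
$$
d(\bar X_n,\bar Y)\le8\rho\lceil2u/\bar\varepsilon\rceil.\tag{2}
$$
The right side has expectation at most $24\rho$, and it is at most $16\rho$ under AC.

**Step 2: the center of concentration.** We show that, for all $y\in\Delta$ and $\tau\ge0$,
$$
\mathbf P(d(\bar Y,y)\le\tau)\ge1/2\quad\Longrightarrow\quad d(y,\theta)\le\tau+2\rho.\tag{3}
$$
Let $\Pi$ be the law of $Y$ conditioned on the event in (3). By symmetry, its marginals all equal some law $P'$. The mean $\theta'$ of $P'$ is the conditional expectation of $\bar Y$.

A probability measure carried by a convex Borel subset of $\Delta$ has its mean in that subset. Hence $d(y,\theta')\le\tau$. Also $\theta'\in\Delta_s$, because $P'$ is carried by the same face as $P$.

Relative entropy with respect to a product measure is superadditive, so
$$
n\,{\rm KL}(P'\|P)\le{\rm KL}(\Pi\|P^{\otimes n})\le\log2 .
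$$
Lemma 1(b) gives $d(\theta',\theta)\le2\rho$, which proves (3).

If $n=1$, then $\bar\varepsilon=1$, and Lemma 1(a) gives $d(\bar Y,\theta)\le8\rho$. Together with (2), this settles both theorems. Assume from now on that $n\ge2$.

**Proof of Theorem 1.** Let $R<\infty$ be the worst-case risk of the estimator, and take $\rho=10R$. Proposition 1 with $\ell(x)=x$ gives $\mathbf E\,d(\bar Y,\bar Y')\le1792R$. Hence some $y$ satisfies $\mathbf E\,d(\bar Y,y)\le1792R$.

By Markov's inequality, (3) applies with $\tau=3584R$. Therefore
$$
\mathbf E\,d(\bar X_n,\theta)\le24\rho+1792R+3584R+2\rho\le CR .
$$
Taking the infimum over estimators completes the proof. ∎

**Proof of Theorem 4.** We may assume that $\delta\le1/224$, so the given radius $\rho$ is valid. Proposition 1 with $\ell(x)=\mathbf 1(x>\rho)$ yields a point $y$ with
$$
\mathbf P(d(\bar Y,y)>16\rho)\le112\delta\le1/2 .
$$
By (3), $d(y,\theta)\le18\rho$. With (2), we get $d(\bar X_n,\theta)\le16\rho+16\rho+18\rho$ with probability at least $1-112\delta$. ∎

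## Appendix C. Lower bounds for arbitrary distances

Write $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$, and write $|\sigma|$ for the mass of a nonnegative measure $\sigma$.

**Lemma 2.** *Let $K\ge1$ be an integer and let $0<p\le K/16$. There are finitely supported nonnegative measures $\sigma_0,\sigma_1$ on $\mathbb R_+$ such that $|\sigma_0|+|\sigma_1|\le32pK$ and*
$$
\sum_{j\ge0}\Big|\int\pi_j\,d(\delta_0+\sigma_0-\delta_p-\sigma_1)\Big|\le48pKe^{-K}.
$$

**Proof.** Put $M=K/16$, and give the polynomials of degree at most $K$ the supremum norm on $[0,M]$. Markov's inequality for polynomials states that $\|q'\|\le(2K^2/M)\|q\|$. Hence the functional $q\mapsto q(p)-q(0)$ has norm at most $32pK$.

The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. So the functional is integration against a finitely supported measure $\sigma_0-\sigma_1$ on $[0,M]$ with $|\sigma_0|+|\sigma_1|\le32pK$. The measure $\eta=\delta_0+\sigma_0-\delta_p-\sigma_1$ then annihilates all polynomials of degree at most $K$.

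The sum to be bounded equals $\int\phi\,d\eta$, where $\phi=\sum_ja_j\pi_j$ for suitable signs $a_j$. Since $\phi'=\sum_j(a_{j+1}-a_j)\pi_j$, we have $|\phi^{(r)}|\le2^r$ on $\mathbb R_+$. At $\lambda\in[0,M]$, the remainder of the degree-$K$ Taylor expansion of $\phi$ about zero is therefore at most
$$
\frac{(2\lambda)^{K+1}}{(K+1)!}\le\frac\lambda M\Big(\frac e8\Big)^{K+1}\le\frac\lambda M\,e^{-K}
$$
in absolute value. Integrating the remainder against $\eta$ gives at most $(16p/K+32pK)e^{-K}$. ∎

**Proof of Theorem 2.** Let $\hat\theta$ have worst-case risk $R<\infty$ in model $\square$. Couple the contaminated sample of size $N$ with a clean sample $Y_1,\dots,Y_N$ from $P$. Then $\mathbf E\,d_{\rm TV}(\bar X_N,\bar Y_N)\le\varepsilon$, and Lemma 1(a) gives $\mathbf E\,d(\bar X_N,\bar Y_N)\le120R$. It remains to prove that
$$
\mathbf E\,d(\bar Y_N,\theta)\le4R.\tag{4}
$$

**Case 1: $\square\in\{\rm PC,OC,AC\}$, or $\varepsilon<1/n$.** Take $N\ge2n/\bar\varepsilon$. Independently of $Y$, draw $I_1,\dots,I_n$ iid uniformly from $\{1,\dots,N\}$, and set $X_i=Y_{I_i}$. Given $Y$, this is a clean sample from a law with mean $\bar Y_N$. Hence $\mathbf E\,d(\hat\theta(X),\bar Y_N)\le R$.

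Let $O$ be the set of $i$ such that $I_i=I_j$ for some $j\ne i$. Since $\mathbf E|O|\le n^2/N\le n\bar\varepsilon/2$, the event $H=\{|O|\le\varepsilon n\}$ has probability at least $1/2$.

Condition on $I$ and on $(X_i)_{i\in O}$. The other observations are iid from $P$. On $H$, the sample is thus a PC sample whose outliers have degenerate laws, and it is clean if $\varepsilon<1/n$. Hence $\mathbf E[\mathbf 1_H\,d(\hat\theta(X),\theta)]\le R$. As $H$ is independent of $Y$, the triangle inequality gives (4).

**Case 2: $\square\in\{\rm HC,HDC\}$ and $\varepsilon\ge1/n$.** Here $n\ge2$. Put
$$
m=4n,\qquad p=m/N,\qquad K=\lceil\log(en\varepsilon)\rceil,\qquad\gamma=1/400 .
$$
If the constant $C$ is large enough, then $pK\le\gamma\varepsilon$. Take $\sigma_0,\sigma_1$ from Lemma 2.

*Two urns.* For $b\in\{0,1\}$, we build an urn from weighted boxes and weighted "dust". It has two parts.

- The *main part* has weight $m$. In urn 0 it is dust. In urn 1 it consists of $N$ boxes of weight $p$.
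- The *extra part* contains dust of weight $m\sigma_b(\{0\})$. For each atom $\lambda>0$ of $\sigma_b$, it also contains an independent Poisson number, with mean $m\sigma_b(\{\lambda\})/\lambda$, of boxes of weight $\lambda$.

The weight $W_b$ of the extra part has mean $m|\sigma_b|$. Given the urn, make iid draws with probabilities proportional to the weights. Draws from the same box form a block, and each draw from dust forms a block by itself. Let $\Pi_b$ be the resulting partition of the first $n$ draws.

*The partitions have close laws.* Stop after $T_b$ draws, where $T_b$ is Poisson with mean $m+W_b$ given the urn. The boxes and the dust then receive independent Poisson numbers of draws, with means equal to their weights. Let $\Phi_b=(\Phi_{b,j})_{j\ge1}$ count the blocks of each size.

Suppose first that the number of main boxes in urn 1 is Poisson with mean $N$. By Poisson thinning, the $\Phi_{b,j}$, $j\ge1$, are then independent Poisson variables with means
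$$
\frac mj\int\pi_{j-1}\,d(\delta_{bp}+\sigma_b).
$$

Using exactly $N$ boxes only changes the number of occupied main boxes from a Poisson variable to a ${\rm Bin}(N,1-e^{-p})$ variable with the same mean. We use the bound $d_{\rm TV}({\rm Bin}(N,q),{\rm Poi}(Nq))\le q$ of Barbour and Hall (1984). The total-variation distance between two Poisson laws is at most the difference of their means. By Lemma 2,
$$
d_{\rm TV}(\Phi_0,\Phi_1)\le p+48mpKe^{-K}\le72\gamma .
$$

Given $\Phi_b$, exchangeability makes the partition of the $T_b$ draws uniform among partitions with these block sizes. Chernoff's bound gives $\mathbf P(T_b<n)\le(4e^{-3})^n\le0.04$. Hence $d_{\rm TV}(\Pi_0,\Pi_1)\le72\gamma+0.08$.

Let $H_b$ be the event that $W_b\le\varepsilon m$ and at most $\varepsilon n$ of the first $n$ draws come from the extra part. Two applications of Markov's inequality give $\mathbf P(H_b^c)\le2|\sigma_b|/\varepsilon$. These two bounds sum to at most $64\gamma$. We can therefore couple the two urn experiments so that
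$$
H=H_0\cap H_1\cap\{\Pi_0=\Pi_1\}
$$
has probability at least $0.92-136\gamma\ge1/2$.

*From partitions to samples.* Given both experiments, attach a label with law $P$ to each box and to each draw from dust, independently within each urn. When $\Pi_0=\Pi_1$, give each block the same label in the two urns. Let $X^b$ list the labels of the first $n$ draws from urn $b$, so that $X^0=X^1$ on $H$. Let $Y_1,\dots,Y_N$ be the labels of the main boxes of urn 1. They are iid from $P$ and independent of $H$.

Given the weights and box labels of urn $b$, the sample $X^b$ is iid from
$$
(1-u_b)P_b+u_bQ_b,\qquad u_b=W_b/(m+W_b).
$$
Here $P_0=P$, $P_1$ is the empirical law of $Y$, and $Q_b$ is the law of a label drawn from the extra part.

If $W_b\le\varepsilon m$, this is an HC sample with reference $P_b$. If we also condition on which draws come from the extra part, and there are at most $\varepsilon n$ of them, it is an HDC sample. In either model,
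$$
\mathbf E\big[\mathbf 1_{H_b}\,d(\hat\theta(X^b),\theta(P_b))\big]\le R .
$$
The triangle inequality on $H$ now gives $\mathbf P(H)\,\mathbf E\,d(\bar Y_N,\theta)\le2R$, which proves (4). ∎

## Appendix D. Distances for which the sample mean is suboptimal

**Proof of Theorem 3.** Let $L=1$ for PC, OC and AC, and let $L=1+\frac12\log(n\bar\varepsilon)$ for HC and HDC. In both cases,
$$
Ln/\bar\varepsilon\ge N^\square/2,\qquad e^L\le e\sqrt{n\bar\varepsilon}.
$$
Put $m=n/2$, $t=(200A)^2\bar\varepsilon$ and $k=\lceil4Lm/t\rceil$. The restriction on $A$ ensures that $\bar\varepsilon\le t\le1/13$.

**Step 1: the distance.** For $\lambda\ge0$ and $y=\sqrt{L\lambda}/2$, define
$$
h(\lambda)=\lambda-\frac2Le^{-\lambda}\big(1-\cos\sqrt{L\lambda}\big)
=\lambda\Big(1-e^{-\lambda}\frac{\sin^2y}{y^2}\Big).
$$
The inequalities $1-y^2/3\le\sin^2y/y^2\le(1+y^2/3)^{-1}$ and direct differentiation give
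$$
\frac{\lambda\min(1,L\lambda)}{13}\le h(\lambda)\le2L\lambda^2,\qquad|h'|\le3.\tag{5}
$$
Set
$$
G(\mu)=\frac1m\sum_{j=1}^kh(m\mu_j),\qquad F=\min(G,t),\qquad
d(\mu,\nu)=|F(\mu)-F(\nu)|+\bar\varepsilon\,d_{\rm TV}(\mu,\nu).
$$
Then $d$ is a metric, and $|F(\mu)-F(\nu)|\le6\,d_{\rm TV}(\mu,\nu)$.

**Step 2: the sample mean.** Draw $N$ vertices from the uniform vector $\theta$. By (5), $G(\theta)\le2Lm/k\le t/2$. Every nonzero entry of $\bar X_N$ is at least $1/N$, so $G(\bar X_N)\ge\min(1,Lm/N)/13$. Therefore
$$
d(\bar X_N,\theta)\ge t/2\qquad\text{whenever }N\le Lm/(13t).\tag{6}
$$
This range contains all $N\le cN^\square/A^2$.

**Step 3: estimation from a Poisson sample.** Expanding the cosine shows that $h(\lambda)=\mathbf E\,g(Z)$ for $Z\sim{\rm Poi}(\lambda)$, where
$$
g(0)=0,\qquad g(i)=i-\frac{2(-L)^{i-1}\,i!}{(2i)!}\quad(i\ge1).
$$
We have $g(1)=0$ and $|g(i)-i|\le L^{i-1}/(i-1)!\le e^L$ for $i\ge1$. Hence $|g(i+1)-g(i)|\le3e^L\,\mathbf 1(i\ge1)$.

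The Poisson Poincaré inequality states that ${\rm Var}\,g(Z)\le\lambda\,\mathbf E(g(Z+1)-g(Z))^2$ (Klaassen, 1985). Together with (5), it gives
$$
{\rm Var}\,g(Z)\le9e^{2L}\lambda\min(1,\lambda)\le117e^{2L}h(\lambda).
$$

Suppose we draw $T\sim{\rm Poi}(m)$ vertices independently from a vector $\theta'$, and let $Z_1,\dots,Z_k$ be their counts. Put $\hat G=m^{-1}\sum_jg(Z_j)$, and let $\hat F$ be the projection of $\hat G$ on $[0,t]$. The counts are independent Poisson variables. So $\hat G$ has mean $G'=G(\theta')$ and variance at most $vG'$, where $v=117e^{2L}/m\le42^2\bar\varepsilon$.

If $G'\le t$, then $|\hat F-F(\theta')|\le|\hat G-G'|$. If $G'>t$, then $|\hat F-t|\le(t/G')\,|\hat G-G'|$. In both cases,
$$
\mathbf E|\hat F-F(\theta')|\le\sqrt{vt}\le42\sqrt{\bar\varepsilon t}.\tag{7}
$$
Changing one of the draws changes $\hat F$ by at most $6e^L/m=12e^L/n$.

**Step 4: estimation from the contaminated sample.** Independently replace each $X_i$ by a vertex drawn from the vector $X_i$. This preserves $\theta$ and the models HC, HDC and AC.

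Draw $T\sim{\rm Poi}(m)$. If $T\le n$, compute $\hat F$ from a uniformly chosen subsample of size $T$. Otherwise set $\hat F=0$. By Chebyshev's inequality, the second case adds at most $2t/n\le2\bar\varepsilon$ to the risk. In the first case, we compare the subsample with the sample of Step 3.

- *AC, and hence PC and OC.* Take $\theta'=\theta$. The two samples differ in at most $\varepsilon n$ points. Since $L=1$, this adds at most $12e\varepsilon$ to (7).
- *HC.* Take $\theta'=(1-\varepsilon)\theta+\varepsilon\theta(Q)$. The two samples coincide, and $|F(\theta')-F(\theta)|\le6\varepsilon$.
- *HDC.* Take $\theta'=(1-u)\theta+u\theta(Q)$ with $u=|O|/n$, so that again $|F(\theta')-F(\theta)|\le6\varepsilon$. Given $T$, the number of outliers is hypergeometric in the subsample and binomial in the sample from $\theta'$. Both numbers have mean $Tu$ and variance at most $n\varepsilon$. The unordered samples can thus be coupled to differ in at most $\sqrt{2n\varepsilon}$ points on average. This adds at most $12e^L\sqrt{2n\varepsilon}/n\le47\bar\varepsilon$.

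Finally, choose $\hat\theta\in\Delta$ with $F(\hat\theta)$ nearest to $\hat F$. Since $F(\Delta)$ is a compact interval, $|F(\hat\theta)-F(\theta)|\le|\hat F-F(\theta)|$. The total-variation term of $d$ adds at most $\bar\varepsilon$. Therefore
$$
\mathfrak R_d^\square(n,\varepsilon,\Delta)\le42\sqrt{\bar\varepsilon t}+56\bar\varepsilon\le100\sqrt{\bar\varepsilon t}=\frac t{2A}.
$$
Comparing with (6) completes the proof. ∎
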